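# The Price of a Smooth Mask: A Speed Limit for Implicit Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous sparsification replaces thresholding by gradient descent on a smooth reparameterization. Jacobs and Burkholz showed that a weight decay schedule steers the implicit bias of the mask parameterization $m\odot w$ from $L_2$ to $L_1$. We determine, up to logarithmic factors, how fast any method of this kind can recover sparse vectors. Let $E(t)$ be the worst-case recovery error at time $t$ in underdetermined linear regression. We prove that $\int_0^\infty E(t)\,dt=\infty$ for every parameterization with three bounded derivatives, every initialization, and every weight decay schedule chosen without seeing the labels. The result holds for gradient flow and for gradient descent with stable steps. It needs no mirror structure, and it also covers group sparsity and low rank. Soft thresholding, in contrast, makes $E(t)$ exponentially small under the null space property. Under the same property, the best schedule for $m\odot w$ has error $\Theta(\log t/t)$. Decaying the mask towards a moving anchor improves this to $O(1/t)$.

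## 1 Introduction

Large neural networks are expensive to store and evaluate, although many of their weights are redundant. Continuous sparsification looks for the redundant weights during training. It writes the weights as a smooth function of other variables, such as the product $x=m\odot w$ of a mask and a weight, and trains these variables with weight decay.

In linear regression with design $Z$ and labels $Y$, the target is the hierarchical problem

$$\min_{x\in\mathbb R^n:\;Zx=Y}\|x\|_1. \tag{1}$$

Jacobs and Burkholz (2025) showed that $m\odot w$ with a weight decay schedule $\alpha_t$ follows a mirror flow whose potential moves from $L_2$ towards $L_1$. For integrable schedules they obtain convergence to the interpolator that minimizes the final potential, and they state a linear rate for the loss. Their method PILoT builds on this analysis.

The final potential only approximates the $L_1$ norm, and the rate deteriorates as the approximation improves. One may hope that a better schedule, a deeper factorization or a different gate gives both exact recovery and a uniform linear rate. We show that none of them does.

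The obstruction comes from weak entries. Sparse recovery is a nonlinear function of the labels at every scale. Under smooth training with a quickly decaying loss, a label perturbation of size $\varepsilon$ needs time about $1/\varepsilon$ to trigger such a nonlinearity. Until then, the method cannot tell which coordinate caused the perturbation.

Our **contributions** are the following.

- We prove that the worst-case recovery error of every smooth method is not integrable in time (Theorem 2.1, Corollary 2.2). This separates the whole class exponentially from soft thresholding.
- We identify the optimal rate for $m\odot w$ over all schedules and initialization scales as $\log t/t$. A lower bound of order $1/t$ holds even for schedules that depend on the labels (Theorems 2.3 and 3.1).
- We modify the weight decay so that the error becomes $O(1/t)$ whenever (1) recovers all sparse vectors (Theorem 3.1). The exponent in the general lower bound is therefore exact.

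### 1.1 Related work

**Continuous sparsification.** Weight decay on a product induces a sparsity penalty (Ziyin and Wang, 2023; Kolb et al., 2025). Li et al. (2022) relate commuting parameterizations to mirror flows, and Jacobs et al. (2025) add time-dependent regularization to that theory. Our lower bound also applies to parameterizations that do not commute.

**Implicit bias.** Woodworth et al. (2020), Chou et al. (2023) and Wind et al. (2023) bound the gap between the limit of a diagonal network and the solution of (1). Matt and Stöger (2025) give matching upper and lower bounds in terms of the initialization scale. Our bounds concern training time. Vaškevičius et al. (2019) prove recovery under restricted isometry, in a number of steps that grows with the ratio of the largest to the smallest nonzero entry. They reduce this dependence with coordinatewise step sizes that react to the iterates. We show that a smooth change of parameterization cannot replace such a device.

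**Lazy training and slow convergence.** The closest antecedent of our argument is lazy training (Chizat et al., 2019), whose sharp time scale was found by Boix-Adserà and Littwin (2023). Their theorem linearizes an unregularized flow at its initialization and controls the outputs that enter the loss. We perturb an arbitrary regularized trajectory and must control the kernel of $Z$, which the loss does not see. Polynomial lower bounds are known for particular overparameterized models (Xu and Du, 2023; Xiong et al., 2024). We know of no earlier bound that holds for all smooth parameterizations and schedules.

**Optimization and convergence proofs.** Linear convergence of nonsmooth methods in sparse recovery is well established (Xiao and Zhang, 2013; Roulet et al., 2020). Our upper bounds use the entropic form of the squared parameterization (Amid and Warmuth, 2020) and the idea of a slowly vanishing penalty (Attouch and Czarnecki, 2010).

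## 2 Limits on controlling the implicit bias

**Plan of the section.** We define the class of methods and state the general lower bound. We then sharpen it for $m\odot w$ and compare it with thresholding. Full proofs are in the appendix.

**Optimization problem.** Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Fix $Z\in\mathbb R^{d\times n}$ with $d<n$ and $\|Z\|\le1$. A signal $x^*$ defines the labels $Y=Zx^*$ and the loss $f(x)=\frac12\|Zx-Y\|^2$.

A *smooth method* consists of a $C^3$ map $g:\mathbb R^P\to\mathbb R^n$, an initialization $\theta_0$, symmetric matrices $\Lambda_t\succeq0$ and centers $c_t$. We assume that $\Lambda_t$ and $\Lambda_tc_t$ are locally integrable. The method runs

$$\dot\theta_t=-\partial g(\theta_t)^\top\nabla f(g(\theta_t))-\Lambda_t(\theta_t-c_t),\qquad x_t=g(\theta_t). \tag{2}$$

All ingredients may depend on $Z$ and on the sparsity level, but not on $x^*$. Ordinary weight decay is $\Lambda_t=2\alpha_tI$ and $c_t=0$. The class contains weightwise, neuronwise and sigmoid masks, and factorizations of any depth.

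By *gradient descent* we mean the Euler scheme for (2) with predetermined steps $\eta_i$ and times $t_i=\sum_{l<i}\eta_l\to\infty$. In that case all quantities are constant on $[t_i,t_{i+1})$.

For $k\ge1$, let $\Sigma_k$ be the set of $k$-sparse vectors of norm at most one. The worst-case error is

$$E(t)=\sup_{x^*\in\Sigma_k}\|x_t-x^*\|,$$

where a run that has blown up has infinite error.

**The speed limit.** The main result makes assumptions about a single reference run only.

**Theorem 2.1.** *Fix $x^\circ\in\mathbb R^n$ and $T\ge1$. Let $(\bar\theta_t)_{t\le T}$ be the run of a smooth method on $x^*=x^\circ$, and set*

$$J_t=Z\,\partial g(\bar\theta_t),\qquad V_T=\int_0^T\|Z(g(\bar\theta_t)-x^\circ)\|\,dt.$$

*Assume that the first three derivatives of $g$ have norm at most $L$, with $L\geq 1$, within distance one of this run. For gradient descent, assume also that $T$ is one of the $t_i$ and that $\eta_i(J_{t_i}^\top J_{t_i}+\Lambda_{t_i})\preceq I$ for all $t_i<T$.*

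*Then there are a coordinate $j$ and a number $|s|\le1/(80T)$ such that the run on $x^*=x^\circ+se_j$ satisfies*

$$\|x_T-x^*\|\ \ge\ c_0\Big(1-\frac dn\Big)\frac{e^{-4LV_T}}{LT\log(2LT)}, \tag{3}$$

*where $c_0>0$ is a universal constant.*

**Proof.** See Appendix B. We show that a) the linearized dynamics are stable up to a factor $e^{LV_T}$; b) on a complex ball of radius about $1/T$, a holomorphic function of the labels approximates $x_T$; c) its derivative has rank at most $d$, which forces an error through a weighted Bernstein inequality.

A method can evade (3) only by keeping its training residual large. But a large residual is itself a recovery error.

**Corollary 2.2.** *Let $x^\circ$ be $(k-1)$-sparse with $\|x^\circ\|\le\frac12$. Suppose the assumptions of Theorem 2.1 hold for all horizons with the same $L$. Then*

$$\int_0^\infty E(t)\,dt=\infty.$$

*If $V_\infty<\infty$, then $E(t)\ge c/(t\log t)$ for some $c>0$ and all large $t$.*

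**Proof.** The signals in Theorem 2.1 lie in $\Sigma_k$, so the second claim follows from (3). If $E$ were integrable, then $V_\infty\le\int_0^\infty E<\infty$. The second claim would then contradict integrability. $\square$

A uniform $L$ exists whenever the reference run is bounded. No such method has $E(t)=O(1/(t\log^{1+\varepsilon}t))$. If its loss converges linearly on even one reference signal, its error is at least of order $1/(t\log t)$ at every large time.

**Remark 2.1 (tuning for a horizon).** Suppose $g$ is a product, one factor starts at zero, and the weight decay is ordinary. Then $x^\circ=0$ gives $V_T=0$. The bound (3) thus holds without the exponential factor, even if the method is designed for the single time $T$.

**Remark 2.2 (other signal classes).** For $k\ge2$ we may take $x^\circ=e_1/2$. The hard signals then have one strong and one weak entry, so the effect does not require small labels. Adding $se_j$ activates at most one group and raises the rank of a matrix by at most one. Corollary 2.2 therefore also holds, with the same proof, for group-sparse vectors and low-rank matrices.

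**The mask parameterization.** Consider gradient flow on

$$f(m\odot w)+\alpha_t\big(\|m-\mu_t\mathbf 1\|^2+\|w\|^2\big),\qquad m_0=\sqrt\beta\,\mathbf 1,\quad w_0=0, \tag{4}$$

where $\beta>0$ and $\alpha_t,\mu_t\ge0$. For $\mu_t=0$ this is the flow of Jacobs and Burkholz started at $x_0=0$.

**Theorem 2.3.** *Let $\mu_t=0$.*

*a) For every $T\ge(2n)^4$, every $\beta$ and every schedule $\alpha$,*

$$E(T)\ge\frac{\log T}{16\,nT}.$$

*b) If $\beta$ and $\alpha$ may depend arbitrarily on $x^*$, then still $E(T)\ge1/(3nT)$ for all $T\ge1$.*

**Proof.** See Appendix C. A strong signal forces the scale $m^2-w^2$ to be polynomially smaller than the error. A weak signal then needs logarithmically many doublings to grow from that scale.

Part b) includes rules that adjust $\alpha_t$ from the observed loss or norm, as PILoT does.

**Comparison with thresholding.** The design has the *null space property* of order $k$ if $\|h_S\|_1<\|h_{S^c}\|_1$ for all nonzero $h\in\ker Z$ and all $|S|\le k$. This holds exactly when every $k$-sparse vector is the unique solution of (1) for its own labels (Foucart and Rauhut, 2013). The next statement is known in substance. We include it so that all methods are compared under one assumption.

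**Proposition 2.4.** *Under the null space property of order $k$, there is $\rho<1$ such that iterative soft thresholding from zero, with unit steps and a fixed geometric threshold schedule, has worst-case error at most $\rho^i$ after $i$ steps.*

**Proof.** See Appendix A.

For smooth gradient descent with $\eta_i\le1$, Corollary 2.2 gives $\sum_iE(t_i)=\infty$ instead.

**Take away.** Multiplicative dynamics remove a redundant weight quickly, but they are slow to grow a weak relevant one. In the worst case the second effect dominates, and no smooth parameterization avoids the resulting delay.

## 3 The algorithm: anchored mask decay

**Gradient flow.** In (4) with $\mu_t=0$, one schedule sets both the penalty strength and the scale $m^2-w^2$. Theorem 2.3 exploits this coupling. The anchor $\mu_t$ removes it, because it keeps small weights mobile at the scale of the current error. A related idea appears in Sign-In (Gadhikar et al., 2025), which resets $m^2-w^2$ during training to permit sign flips.

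**Details on the schedule.** The method has one parameter $K\ge1$. It runs (4) with

$$\beta=1,\qquad \alpha_t=\frac{K}{2(t+K)},\qquad \mu_t=\sqrt{2\alpha_t}. \tag{5}$$

**Theorem 3.1.** *Assume the null space property of order $k$. For every sufficiently large $K$ there is $C=C(Z,k,K)$ such that, for all $t\ge0$:*

*a) the anchored flow (5) satisfies $E(t)\le C/(1+t)$;*

*b) the same flow with $\mu_t=0$ satisfies $E(t)\le C\log(2+t)/(1+t)$.*

**Proof.** See Appendix C. One Lyapunov function, built from the penalized loss and a relative entropy, covers both cases. The anchor keeps the relative entropy comparable to the $L_1$ error.

Neither bound depends on the smallest nonzero entry of the signal. For a fixed design with the null space property, the results are as follows.

| Method | Lower bound on $E$ | Attained |
|---|---|---|
| $m\odot w$ with a weight decay schedule | $c\log t/t$ | $C\log t/t$ |
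| Smooth methods | not integrable | $C/t$ |
| Soft thresholding | – | $\rho^t$ |

## 4 Discussion

A time-dependent Bregman potential can recover every sparse vector that $L_1$ minimization recovers, at the uniform rate $\log t/t$ for the mask parameterization. An anchor saves the logarithm. No smooth method improves the exponent.

We do not close the logarithmic gap between the general lower bound and $1/t$. The constants in Theorem 3.1 depend on the design and are not optimized. For general $g$, the lower bound does not cover label-dependent schedules, momentum, unstable step sizes or sign-based optimizers such as those of Jacobs et al. (2026). A polynomial speed-up has to come from ingredients of this kind, or from nonsmoothness.

## A Mirror flow and sharpness

This appendix collects known facts, rederived in our normalization.

For the flow (4), put $\lambda_t=2\alpha_t$, $r_t=Z(x_t-x^*)$ and $\tilde Z=(Z,-Z)$. Write $\frac12(m+w,\,m-w)=\sqrt z\in\mathbb R^{2n}$. Then $x_i=z_i-z_{n+i}$ and

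$$\frac{d}{dt}\sqrt{z_i}=-\big((\tilde Z^\top r)_i+\lambda\big)\sqrt{z_i}+\frac{\lambda\mu}2. \tag{6}$$

The notation is justified because (6) preserves positivity. If $\mu=0$, set

$$\zeta_t=-2\int_0^tr_s\,ds,\qquad \xi_t=Z^\top\zeta_t,\qquad a_t=\beta e^{-4\int_0^t\alpha_sds}.$$

Integrating (6) gives the time-dependent mirror flow of Jacobs and Burkholz:

$$\log z_t=\log(a_t/4)\,\mathbf 1+\tilde Z^\top\zeta_t,\qquad x_t=\frac{a_t}2\sinh\xi_t. \tag{7}$$

**Lemma A.1.** *Under the null space property there are $c_1\in(0,1]$ and $C_1>0$ such that, for all $x^*\in\Sigma_k$ and $x\in\mathbb R^n$, with $r=Z(x-x^*)$,*

$$\|x\|_1-\|x^*\|_1\ge c_1\|x-x^*\|_1-C_1\|r\|. \tag{8}$$

*Let $z^*=(x^*_+,x^*_-)$ consist of the positive and negative parts of $x^*$. If $z\ge0$ and $x_i=z_i-z_{n+i}$, then*

$$\mathbf 1^\top(z-z^*)\ge c_1\|z-z^*\|_1-C_1\|r\|. \tag{9}$$

**Proof.** On the unit $L_1$ sphere, the function $\pi(h)=\min_{|S|\le k}(\|h_{S^c}\|_1-\|h_S\|_1)$ is continuous, at least $-1$, and positive on $\ker Z$. By compactness there are $c_1\in(0,1]$ and $\varepsilon>0$ with $\pi(h)\ge c_1$ whenever $\|Zh\|\le\varepsilon$. With $C_1=2/\varepsilon$, homogeneity gives $\pi(h)\ge c_1\|h\|_1-C_1\|Zh\|$ for all $h$. Since $\|x\|_1-\|x^*\|_1\ge\pi(x-x^*)$, this proves (8).

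For (9), write $z=(x_++o,\,x_-+o)$ with $o\ge0$. Then $\mathbf 1^\top z=\|x\|_1+2\|o\|_1$ and $\|z-z^*\|_1\le\|x-x^*\|_1+2\|o\|_1$. $\square$

**Proof of Proposition 2.4.** Let $x^+$ be the soft thresholding of $x-\nabla f(x)$ at level $\lambda$, and let $F=f+\lambda\|\cdot\|_1$. Since $f$ is convex with 1-Lipschitz gradient, Lemma 2.3 of Beck and Teboulle (2009) gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\big(F(x^+)-F(x^*)\big).$$

By (8), $F(x^+)-F(x^*)\ge c_1\lambda\|x^+-x^*\|-C_1^2\lambda^2/2$. The errors $\varepsilon_i$ of the iterates therefore satisfy

$$\varepsilon_{i+1}^2+2c_1\lambda_i\varepsilon_{i+1}\le\varepsilon_i^2+C_1^2\lambda_i^2.$$

Put $b=c_1^2/C_1^2$, let $\rho\in(0,1)$ solve $\rho^2+2b\rho=1+b$, and take $\lambda_i=b\rho^i/c_1$. Induction from $\varepsilon_0\le1$ gives $\varepsilon_i\le\rho^i$. $\square$

## B Proof of the main result

The proof of Theorem 2.1 has four parts:

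- an energy estimate for the linearized dynamics (Lemma B.1);
- a holomorphic approximation of the estimator (Lemma B.2);
- a derivative bound for such functions (Lemma B.3);
- a rank argument.

Set $\Gamma=e^{LV_T}$, so that $\Gamma\geq 1$ and $LV_T\le\Gamma$. Let $G=Zg$ and $\bar r_t=G(\bar\theta_t)-Zx^\circ$. Define

$$q_t(\delta)=G(\bar\theta_t+\delta)-G(\bar\theta_t)-J_t\delta,\qquad \hat q_t(\delta)=\tfrac12\,\partial^2G(\bar\theta_t)[\delta,\delta].$$

Define the matrix $M_t$ by $M_t\delta=\partial\hat q_t(\delta)^\top\bar r_t$. It satisfies $\|M_t\|\le L\|\bar r_t\|$.

Consider the run with labels $Zx^\circ+y$, and put $\delta=\theta-\bar\theta$. Its residual is $\bar r+J\delta+q(\delta)-y$. Subtracting the two copies of (2) gives $\delta_0=0$ and

$$\dot\delta=-(J^\top J+\Lambda+M)\delta+J^\top u+v, \tag{10}$$

with inputs

$$u=y-q(\delta),\qquad v=\partial q(\delta)^\top\big(y-J\delta-q(\delta)\big)+\big(\partial\hat q(\delta)-\partial q(\delta)\big)^\top\bar r. \tag{11}$$

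For gradient descent the same holds with the difference quotient in place of $\dot\delta$.

Let $X$ be the Banach space of continuous paths $[0,T]\to\mathbb C^P$, or of step paths in the discrete case, with norm

$$\|\delta\|_X=\max\Big\{\sup_{t\le T}\|\delta_t\|,\ \|J\delta\|_{L^2}\Big\}.$$

All $L^1$ and $L^2$ norms are over $[0,T]$. Transposes never include conjugation.

**Lemma B.1.** *For arbitrary complex inputs $u\in L^2$ and $v\in L^1$, the solution $\mathcal S(u,v)$ of (10) with $\delta_0=0$ satisfies*

$$\|\mathcal S(u,v)\|_X\le\Gamma\big(\|u\|_{L^2}+\|v\|_{L^1}\big).$$

**Proof.** Let

$$N_t^2=\|\delta_t\|^2+\int_0^t\|J\delta\|^2+\int_t^T\|u\|^2,$$

so that $N_0=\|u\|_{L^2}$. For the flow, $\Lambda\succeq0$ gives

$$\frac d{dt}N^2\le-\|J\delta-u\|^2+2\|M\|N^2+2\|v\|N.$$

For a discrete step, let $C$ be the matrix obtained by stacking $J$ and $\Lambda^{1/2}$. Put $\tilde u=(u,0)$ and $\delta'=\delta-\eta C^\top(C\delta-\tilde u)$. Since $\eta\|C\|^2\le1$,

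$$\|\delta'\|^2\le\|\delta\|^2-2\eta\operatorname{Re}\langle C\delta,C\delta-\tilde u\rangle+\eta\|C\delta-\tilde u\|^2=\|\delta\|^2-\eta\|C\delta\|^2+\eta\|u\|^2.$$

The next iterate is $\delta'+\eta(v-M\delta)$, and $\|C\delta\|\ge\|J\delta\|$. Hence $N_{t_{i+1}}\le(1+\eta\|M\|)N_{t_i}+\eta\|v\|$.

In both cases Gronwall's lemma and $\int_0^T\|M\|\le LV_T$ bound every $N_t$ by $\Gamma(\|u\|_{L^2}+\|v\|_{L^1})$. $\square$

From here on the two cases are identical.

**Lemma B.2.** *Let $\varepsilon_0=1/(40L\Gamma^3T)$. There is a holomorphic map $\Phi$ from $\{y\in\mathbb C^d:\|y\|<\varepsilon_0\}$ to $\mathbb C^n$, real on real arguments, with*

$$\|\Phi(y)-\Phi(0)\|\le2L\Gamma\sqrt T\,\|y\|.$$

*For real $y$ in this ball, the run with labels $Zx^\circ+y$ exists on $[0,T]$ and*

$$\|x_T-\Phi(y)\|\le10L\Gamma^4T\,\|y\|^2.$$

**Proof.** Put $R=2\Gamma\sqrt T\|y\|$ and $\kappa=LR\sqrt T$. Then $R\le\kappa\le1/(20\Gamma^2)$.

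Let $\mathcal F(\delta)=\mathcal S(u,v)$ with the inputs (11). Let $\hat{\mathcal F}$ be the same map with $q$ replaced by $\hat q$, so that the term containing $\bar r$ vanishes. The map $\hat{\mathcal F}$ is polynomial in $(\delta,y)$ and extends to complex arguments. By Lemma B.1, both maps send $0$ to a path of norm at most $R/2$.

*Step 1: the quadratic model.* Take complex $\delta,\delta'$ in the ball of radius $R$ in $X$, and let $\Delta=\|\delta-\delta'\|_X$. Complexification at most doubles the norm of a bilinear map. Pointwise in time we therefore have

$$\|\hat q(\delta)\|\le LR^2,\qquad\|\hat q(\delta)-\hat q(\delta')\|\le2LR\Delta,$$

$$\|\partial\hat q(\delta)\|\le2LR,\qquad\|\partial\hat q(\delta)-\partial\hat q(\delta')\|\le2L\Delta.$$

In particular $\|y-J\delta-\hat q(\delta)\|_{L^2}\le R/2+R+\kappa R\le2R$.

The inputs $u$ at $\delta$ and $\delta'$ differ by at most $2\kappa\Delta$ in $L^2$. By Cauchy–Schwarz, the inputs $v$ differ in $L^1$ by at most

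$$2L\Delta\sqrt T\cdot2R+2LR\sqrt T\,(1+2\kappa)\Delta\le8\kappa\Delta.$$

So $\hat{\mathcal F}$ has Lipschitz constant at most $10\Gamma\kappa\le\frac12$ and preserves the ball. Its fixed point $\hat\delta(y)$ is the limit of the iterates started at zero. These are polynomials in $y$, and they converge uniformly in $y$. Hence

$$\Phi(y)=g(\bar\theta_T)+\partial g(\bar\theta_T)\,\hat\delta_T(y)$$

is holomorphic, real on real arguments, and satisfies $\|\Phi(y)-\Phi(0)\|\le LR$.

*Step 2: the true dynamics.* For real arguments, $q$ satisfies the four pointwise bounds of Step 1 with half the constants. The corresponding inputs differ by at most $5\kappa\Delta$ in total. The bound on the third derivative makes $\partial\hat q-\partial q$ Lipschitz with constant $LR$. The term containing $\bar r$ thus adds at most $LRV_T\Delta\le\Gamma\kappa\Delta$.

So $\mathcal F$ has Lipschitz constant at most $6\Gamma^2\kappa\le\frac12$ on the real ball and preserves it. By uniqueness of solutions of (2), its fixed point $\delta$ is the difference of the two runs.

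*Step 3: comparison.* On the real ball, $\|q-\hat q\|\le LR^3/6$ and $\|\partial q-\partial\hat q\|\le LR^2/2$. Applying Lemma B.1 to the difference of the inputs gives

$$\|\mathcal F(\hat\delta)-\hat{\mathcal F}(\hat\delta)\|_X\le\Gamma\Big(\frac\kappa6+\kappa+\frac{\kappa^2}6+\frac{LV_T}2\Big)R^2\le\Gamma^2R^2.$$

The contraction property yields $\|\delta-\hat\delta\|_X\le2\Gamma^2R^2$. By Taylor's theorem,

$$\|x_T-\Phi(y)\|\le\tfrac12LR^2+2L\Gamma^2R^2\le10L\Gamma^4T\|y\|^2.\qquad\square$$

We use Bernstein's inequality in the following form: a polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le N\max_{[-1,1]}|P|$ (Borwein and Erdélyi, 1995).

**Lemma B.3.** *Let $\psi$ be holomorphic on $|s|<2\varrho$, with $|\psi(s)-\psi(0)|\le B$ there. Suppose $|\psi(s)|\le\varepsilon+Qs^2$ for $s\in[-\varrho,\varrho]$. Then, for every odd $p\geq1$,*

$$|\psi'(0)|\le\frac{3p}\varrho\Big(\varepsilon+B2^{-p}+\frac{Q\varrho^2}{p^2}\Big).$$

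**Proof.** Let $P$ be the degree-$p$ Taylor polynomial of $\sigma\mapsto\psi(\varrho\sigma)$. By Cauchy's estimates its error on $[-1,1]$ is at most $B2^{-p}$.

For odd $p$, the Chebyshev polynomial satisfies $T_p(\sin\phi)=\pm\sin(p\phi)$. Hence $\omega(\sigma)=\big(T_p(\sigma)/(p\sigma)\big)^2$ is an even polynomial of degree $2p-2$ with $\omega(0)=1$. On $[-1,1]$ it satisfies $0\le\omega\le1$ and $\sigma^2\omega\le p^{-2}$.

The product $P\omega$ has degree at most $3p$ and derivative $\varrho\psi'(0)$ at zero. On $[-1,1]$ it is bounded by $\varepsilon+B2^{-p}+Q\varrho^2/p^2$. Bernstein's inequality gives the claim. $\square$

**Proof of Theorem 2.1.** Put $\gamma=\sqrt{1-d/n}$ and $\varrho=\varepsilon_0/2$. The real matrix $\partial\Phi(0)Z-I$ equals $-I$ on $\ker Z$, so its squared Frobenius norm is at least $n-d$. Some column $j$ therefore has norm at least $\gamma$. Let $\nu$ be the unit vector along that column, and define

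$$\psi(s)=\nu^\top\big(\Phi(sZe_j)-x^\circ-se_j\big).$$

Then $\psi'(0)\ge\gamma$.

Let $\varepsilon$ be the supremum of $\|x_T-x^*\|$ over $x^*=x^\circ+se_j$ with real $|s|\le\varrho$. By Lemma B.2, Lemma B.3 applies with $B=6L\Gamma\sqrt T\varrho$ and $Q=10L\Gamma^4T$. Since $Q\varrho=\Gamma/8$,

$$\gamma\le\frac{3p\varepsilon}\varrho+18L\Gamma\sqrt T\,p2^{-p}+\frac{3\Gamma}{8p}.$$

Take the smallest odd integer

$$p\ge\frac{2\Gamma}\gamma+2\log_2\frac{144L\Gamma\sqrt T}\gamma.$$

As $p2^{-p}\le2\cdot2^{-p/2}$, each of the last two terms above is at most $\gamma/4$. Thus $\varepsilon\ge\gamma\varrho/(6p)$. Finally, $\varrho=1/(80L\Gamma^3T)$ and $p\le C(\Gamma/\gamma)\log(2LT)$ with a universal $C$. This gives (3). $\square$

### B.1 Discussion of the proof

The $\sqrt T$ bound on the parameter displacement is familiar from lazy training. Combining polynomial approximation with Bernstein's inequality is classical. The additional step here is the holomorphic model in Lemma B.2. Our estimates allow the second derivative of $\Phi$ to be of order $T^{3/2}$, so linearizing it would only give a lower bound of order $T^{-3/2}$. Keeping logarithmically many Taylor terms recovers the correct exponent, although $g$ is only $C^3$.

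## C Rates for the mask parameterization

**Proof of Theorem 2.3.** By (7), $\langle\zeta,Zx\rangle=\langle\xi,x\rangle\ge0$. Since $\dot\zeta=2(Y-Zx)$, we get $\frac d{dt}\|\zeta\|^2\le4\|\zeta\|\|Y\|$. For every schedule, therefore,

$$\|\xi_T\|\le2T\|x^*\|. \tag{12}$$

Choose $h\in\ker Z$ and $j$ with $h_j=\|h\|_\infty=1$. As $\langle h,\xi_T\rangle=0$,

$$\xi_{T,j}\le\sum_{i\ne j}|\xi_{T,i}|. \tag{13}$$

a) Let $\varepsilon=E(T)$. We may assume $\varepsilon\le T^{-1/2}$, since otherwise the claim holds. The scale $a_T$ is the same for all signals. Put $\ell=\operatorname{arsinh}(2\varepsilon/a_T)$.

For $x^*=e_j$ we have $x_{T,j}\ge\frac12$ and $|x_{T,i}|\le\varepsilon$ for $i\neq j$. By (7) and (13), $1/a_T\le\sinh(n\ell)$. In particular $\varepsilon>0$, and

$$\frac1{2\varepsilon}\le\frac{\sinh(n\ell)}{\sinh\ell}\le ne^{n\ell}.$$

For $x^*=2\varepsilon e_j$ we have $x_{T,j}\ge\varepsilon$, so (12) gives $\ell\le4\varepsilon T$. Together,

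$$4\varepsilon T\ge\frac1n\log\frac1{2n\varepsilon}\ge\frac1n\log\frac{\sqrt T}{2n}\ge\frac{\log T}{4n}.$$

b) Take $x^*=e_j/(2T)$ and let $\varepsilon$ be the error on this signal. By (12), $\|\xi_T\|\le1$. Since $|s|\le|\sinh s|\le1.2|s|$ on $[-1,1]$, (13) gives $x_{T,j}\le1.2(n-1)\varepsilon$. Hence $1/(2T)\le x_{T,j}+\varepsilon\le1.2\,n\varepsilon$. $\square$

**Proof of Theorem 3.1.** Fix $x^*\in\Sigma_k$. No constant below depends on it. Put

$$\tau=t+K,\qquad\lambda=K/\tau,\qquad\Delta=\|z-z^*\|_1.$$

The anchor is $\mu=\sqrt\lambda$ in case a) and $\mu=0$ in case b). Note that $\|r\|\le\|x-x^*\|\le\Delta$.

*Step 1: energy inequalities.* By (6), $\dot z=-2z\odot\nabla F_t(z)$ for the convex function

$$F_t(z)=\tfrac12\|\tilde Z(z-z^*)\|^2+\lambda\mathbf 1^\top(z-z^*)-\lambda\mu\sum_i\big(\sqrt{z_i}-\sqrt{z_i^*}\big).$$

We use the two elementary bounds

$$\mu\sum_i\big|\sqrt{z_i}-\sqrt{z_i^*}\big|\le\sqrt{2n\lambda\Delta}\le\frac{c_1}4\Delta+\frac{2n}{c_1}\lambda,\qquad C_1\lambda\|r\|\le\frac14\|r\|^2+C_1^2\lambda^2.$$

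Set $C_2=C_1^2+2n/c_1$ and $U=F_t(z_t)+C_2\lambda^2$. Together with (9), these bounds give

$$U\ge\tfrac14\|r\|^2+\tfrac{c_1}2\lambda\Delta. \tag{14}$$

They also give

$$\tau\,\partial_tF_t=-\lambda\mathbf 1^\top(z-z^*)+\tfrac32\lambda\mu\sum_i\big(\sqrt{z_i}-\sqrt{z_i^*}\big)\le\tfrac14\|r\|^2+2C_2\lambda^2.$$

The motion of $z$ does not increase $F_t$, and $\tau\frac d{dt}\lambda^2=-2\lambda^2$. Hence $\tau\dot U\le U$. In particular $U\le U_0/\lambda$ and $\Delta\le2U_0/(c_1\lambda^2)$, so the flow exists for all times.

Let $D=\sum_i\big(z_i^*\log(z_i^*/z_i)-z_i^*+z_i\big)\ge0$ be the relative entropy. Convexity and $F_t(z^*)=0$ give

$$\dot D=2\langle\nabla F_t(z),z^*-z\rangle\le-2U+2C_2\lambda^2.$$

*Step 2: a Lyapunov function.* For $W=\tau^2U+3\tau D$, Step 1 yields

$$\tau\dot W\le-3\tau^2U+3\tau D+6C_2K^2.$$

At $t=0$ we have $\lambda=1$ and $z=\frac14\mathbf 1$. So there is $C_3\ge\max\{1,6C_2\}$, independent of $K$, with $W_0\le C_3K^2$.

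Suppose that on an interval starting at zero,

$$\tau D\le\tfrac13\tau^2U+\Xi_t \tag{15}$$

for a nondecreasing $\Xi_t\ge0$. Then $W\le2\tau^2U+3\Xi_t$, and so $\tau\dot W\le-W+6\Xi_t+6C_2K^2$. On that interval, it follows that

$$\tau^2U\le W\le C_3K^2+6\Xi_t. \tag{16}$$

*Step 3: proof of a).* Put $N=4C_3/c_1$. By (14), $\Delta\le N\lambda/2$ at $t=0$. Consider the maximal initial interval on which $\Delta\le N\lambda$. There, (6) gives

$$\frac d{dt}\sqrt{z_i}\ge\lambda\Big(\frac\mu2-(N+1)\sqrt{z_i}\Big).$$

The anchor decreases and $\sqrt{z_i}=\mu/2$ at $t=0$. Hence $\sqrt{z_i}\ge\mu/(2N+2)$ throughout the interval. Since $\mu^2=\lambda$,

$$\frac{z_i^*}{z_i}\le1+\frac\Delta{z_i}\le1+4N(N+1)^2=:e^\ell,$$

where $\ell\ge1$ does not depend on $K$.

If $z_i\ge z_i^*$, the $i$-th term of $D$ is at most $z_i-z_i^*$. Otherwise it equals $\int_{z_i}^{z_i^*}\log(s/z_i)\,ds\le\ell(z_i^*-z_i)$. Thus $D\le\ell\Delta$.

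For $K\ge6\ell/c_1$, inequality (14) now gives (15) with $\Xi=0$. By (16) and (14), $\Delta\le2C_3\lambda/c_1=N\lambda/2$. By continuity the interval is all of $[0,\infty)$, which proves a).

*Step 4: proof of b).* Take $K\ge1/c_1$. Constants may now depend on $K$. Here $a_t=\lambda^{2K}$, and we put

$$A=\log(4/a_t)=\log4+2K\log(1/\lambda).$$

By (7), $\|\xi\|_\infty=A+\max_i\log z_i$. Step 1 gives $z_i\le C\lambda^{-2}$, so $\|\xi\|_\infty\le CA$. The vector $\zeta$ lies in the range of $Z$, where $Z^\top$ is injective. Hence $\|\zeta\|\le CA$. By (7) and (9),

$$\langle z-z^*,\log z\rangle=-A\,\mathbf 1^\top(z-z^*)+\langle r,\zeta\rangle\le-c_1A\Delta+C_4A\|r\|.$$

With $\varphi(s)=s\log s-s$,

$$D=\langle z-z^*,\log z\rangle+\sum_i\big(\varphi(z_i^*)-\varphi(z_i)\big).$$

If $z_i\le z_i^*$, the $i$-th summand is nonpositive, because $\varphi$ decreases on $[0,1]$ and $z_i^*\le1$. Otherwise it equals

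$$\int_{z_i^*}^{z_i}\log\frac1s\,ds\le(z_i-z_i^*)\log\frac1\lambda+\int_0^\lambda\log\frac\lambda s\,ds=(z_i-z_i^*)\log\frac1\lambda+\lambda.$$

Since $\log(1/\lambda)\le c_1A/2$, we obtain

$$D+\tfrac{c_1}2A\Delta\le C_4A\|r\|+2n\lambda. \tag{17}$$

By Young's inequality and (14), this gives (15) with $\Xi=3C_4^2A^2+2nK$. Then (16) and (14) give $\|r\|\le CA/\tau$. Inserting this into (17) yields $\Delta\le CA/\tau$, which proves b). $\square$
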